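# Risk Certificates beyond Meta-Learned Compression: A Separation and a Tight Worst-Case Rate for Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning can fit the prior and the reconstruction function of a PAC-Bayes sample compression bound to a task environment. We ask how close the resulting certificate can come to the best achievable error. We consider binary classification with the zero-one loss, and certificates that are valid on every task. At a fixed confidence level, a hold-out set comes within $O(M^{-1/3})$, on average over the sample sizes $m\in(M,2M]$. We prove two results,  each through an environment designed for a given range of sample sizes.

1. Compression is not a complete certification principle. In one environment, every convex-comparator or binomial-tail compression bound stays $\Omega(m^{-1/3}/\sqrt{\ln m})$ away throughout the range, whatever its reconstruction function, messages, prior and posterior. A new certificate, which extrapolates cross-validation scores, comes within $O(m^{-1/2})$.
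2. In a second environment, no valid certificate of any kind improves on the hold-out rate at any sample size in the range.

It follows that the worst-case average gap at confidence $1-\delta$ is $\Theta\big((\ln(1/\delta)/M)^{1/3}\big)$, for $\delta\le 1/4$ and $M$ large compared with $\ln(1/\delta)$.

## 1 Introduction

A risk certificate is an upper bound on the error of a trained predictor that can be computed from the data. The simplest one sets some examples aside. Setting aside $k$ examples out of $m$ adds a margin of order $k^{-1/2}$, and costs about $k/m$ in accuracy when the learning curve has slope $1/m$. The best compromise loses $m^{-1/3}$. A fresh test set of size $m$ would lose only $m^{-1/2}$. A central hope of self-certified learning is to close this difference.

Leblanc et al. (2025) proposed to pursue tight certificates by meta-learning. Their hypernetworks pass a dataset through a bottleneck made of selected examples and a message, and they learn the reconstruction function on other tasks. Each downstream predictor receives a bound that holds whichever task produced the data. The environment only affects how tight that bound is. This raises two questions about what perfect meta-learning could achieve. Can a learned reconstruction function match the best valid certificate for its environment? And does the best valid certificate always beat the hold-out rate?

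In this work, we answer both questions negatively for binary classification. Each lower bound holds in one fixed environment at every sample size between $M$ and $2M$, so it cannot be explained by a jump of the learning curve at a particular sample size.

Section 2 defines the compression bounds under study and presents the new certificate. Section 3 describes the meta-learning setting, the two environments and the main theorems. The proofs are in the appendices.

**Related works.** Sample compression is due to Littlestone and Warmuth (1986), and PAC-Bayes to McAllester (1998). They were combined by Laviolette and Marchand (2005), Germain et al. (2015) and Leblanc et al. (2025). Learnable classes admit compression schemes (David et al., 2016), of near-quadratic size in the VC dimension (Cai et al., 2026). Those results do not concern how tightly a nonzero error can be certified.

The closest work is that of Foong et al. (2021). They characterize the tightest bound obtainable from convex comparators, and compare meta-learned PAC-Bayes bounds with test set bounds experimentally. Livni and Moran (2020) prove a limitation of PAC-Bayes for thresholds, which a compression set removes. Blum et al. (1999) and Nachum et al. (2025) compare cross-validation with hold-out for a given algorithm. Luo and Barber (2024) bound the power of black-box tests of an algorithm's expected risk. In our lower bounds, the learner may be designed with full knowledge of the environment.

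Two of our ingredients are classical. The environments use additive secret sharing over subsets (Ito et al., 1987). The certificate uses finite-difference extrapolation, in the spirit of the generalized jackknife (Schucany et al., 1971).

## 2 Learning Theory and Risk Certificates

**The prediction problem.** Let $\mathcal X$ be finite and let $\mathcal Y=\{-1,1\}$. A task is a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, and $S\sim\mathcal D^m$ is a dataset. We describe a randomized classifier by its mean prediction $f:\mathcal X\to[-1,1]$. Its *advantage* and its loss are
$$\alpha_{\mathcal D}(f)=\mathbb E_{(x,y)\sim\mathcal D}[yf(x)],\qquad \mathcal L_{\mathcal D}(f)=\tfrac12\big(1-\alpha_{\mathcal D}(f)\big).$$

A *certified learner* is a possibly randomized map from $S$ to a pair $(f,B)$. It is *$\delta$-valid* if $\Pr(\mathcal L_{\mathcal D}(f)>B)\le\delta$ for every task $\mathcal D$.

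Throughout, $C$ denotes a positive universal constant whose value may change, and $\mathrm{kl}$ is the divergence between Bernoulli distributions.

### 2.1 PAC-Bayes Sample Compression Framework

**The reconstruction function.** A reconstruction function maps a compression set $S_{\mathbf j}$, with $\mathbf j\subsetneq[m]$, and a message $\omega$ to a classifier $\mathscr R(S_{\mathbf j},\omega)$. Messages may be discrete or continuous. Let $P$ be a data-independent prior over pairs $(\mathbf j,\omega)$, and let $Q$ be a data-dependent posterior.

We write $f_Q$ for the Gibbs classifier of $Q$. We write $\hat q$ for the $Q$-average of the error of $\mathscr R(S_{\mathbf j},\omega)$ on the examples outside $\mathbf j$. Let $k\ge1$ be an integer, possibly data-dependent, such that $m-|\mathbf j|\ge k$ holds $Q$-almost surely.

**Notable theoretical results.** The standard bounds state that, for every task and every $\delta'\in(0,1)$, with probability at least $1-\delta'$,
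$$\Phi_k\big(\hat q,\mathcal L_{\mathcal D}(f_Q)\big)\le \mathrm{KL}(Q\|P)+\ln(1/\delta').\tag{1}$$
There are two main choices of $\Phi_k$.

- *Convex comparators.* Here $\Phi_k=k\Delta-\ln\mathcal I$, with $\Delta$ convex and $\mathcal I\ge\sup_p\mathbb E\,e^{k\Delta(\mathrm{Bin}(k,p)/k,\,p)}$. This includes the kl bound and Catoni's bound, as instantiated in Theorems 2.1, 2.3, 2.4 and B.1 of Leblanc et al. (2025).
- *The binomial tail.* Here $Q$ is a point mass, $k=m-|\mathbf j|$ and $\Phi_k(q,p)=-\ln\Pr(\mathrm{Bin}(k,p)\le kq)$. This includes the binomial compression bound and the test set bound (Langford, 2005).

In both cases, as checked in Appendix A,
$$\Phi_k(q,\cdot)\text{ is convex},\qquad \Phi_k(q,q)\le\ln2,\qquad \Phi_k(q,p)\le k\,\mathrm{kl}(q,p)+\ln(k+1)\ \text{ for }p\ge q.\tag{2}$$

**Definition 2.1 (Compression certificate).** A compression certificate is a certified learner that outputs $f_Q$ and
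$$B=\sup\big\{p\in[0,1]:\Phi_k(\hat q,p)\le\mathrm{KL}(Q\|P)+\ln(1/\delta)\big\},$$
for some $\mathscr R,P,Q,k,\Phi_k$ satisfying (1) and (2).

The sizes of the compression set and of the message are unrestricted. In particular, priors learned on part of $S$ are included. The definition does not cover disintegrated Rényi bounds or distribution-dependent priors.

### 2.2 A New Extrapolation Framework

Our first contribution is a certificate for learners that work region by region. Fix a partition of $\mathcal X$ into $J$ *cells*, and put $r=m/J$. A *local learner* maps the multiset $Z$ of examples falling in a cell to a predictor $g_Z$ on that cell, with values in $[-1,1]$. For $z=(x,y)$, write $\langle Z,z\rangle=y\,g_Z(x)$.

For $Z=\{z_1,\dots,z_N\}$, the leave-one-out score is $\frac1N\sum_i\langle Z-z_i,z_i\rangle$. Let $\psi_l(Z)$ be the average of this score over all ways of first deleting $l$ examples, with $\psi_l(Z)=0$ if $N\le l$. Define
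$$\varphi(Z)=\frac Nr\big(3\psi_1(Z)-3\psi_2(Z)+\psi_3(Z)\big),$$
$$v(Z)=\varphi(Z)^2-\frac2r\sum_i\varphi(Z-z_i)\langle Z-z_i,z_i\rangle+\frac1{r^2}\sum_{i\ne j}\langle Z-z_i-z_j,z_i\rangle\langle Z-z_i-z_j,z_j\rangle .$$

The statistic $\varphi$ predicts the advantage of $g_Z$ from scores at smaller sample sizes. This is nearly unbiased on every task whose cells have comparable masses, because the randomness of $N$ smooths the learning curve. The statistic $v$ estimates the squared error of that prediction.

**Bound computation.** Draw $n$ from the Poisson distribution of mean $m$, conditioned on $n\le m$, and keep the first $n$ examples. Let $Z_c$ be those falling in cell $c$, and output the predictor equal to $g_{Z_c}$ on each cell. If some $|Z_c|$ lies outside $[r/2,2r]$, set $B=1$. Otherwise, set
$$B=\frac12-\frac1{2J}\sum_{c=1}^J\Big(\varphi(Z_c)-\frac{2v(Z_c)}{\sqrt r}\Big)+\frac{\sqrt r}{2J}\Big(C_0+\ln\frac2\delta\Big).\tag{3}$$

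**Theorem 2.2 (Extrapolation certificate).** There is a universal constant $C_0$ such that, for any partition and any local learner, this certified learner is $\delta$-valid whenever $J\le r^2$ and $r\ge C_0\ln(2/\delta)$.

The proof is in Appendix B.

## 3 Meta-Learning with Certificates

**The meta-prediction problem.** An environment $\mathbf D$ is a distribution over tasks. Let $\mathcal L^*_m$ be the smallest expected loss of any learner when $\mathcal D\sim\mathbf D$ and $S\sim\mathcal D^m$. We model perfect meta-learning by letting the certified learner depend on $\mathbf D$ arbitrarily. It must remain valid on all tasks, including those that $\mathbf D$ never produces. Its *gap* is
$$\mathrm{gap}_m=\mathbb E\max\{B,\mathcal L_{\mathcal D}(f)\}-\mathcal L_m^* .$$
The maximum prevents a learner from profiting from the event on which its certificate is false. The gap is the sum of the expected excess loss and the expected slack $(B-\mathcal L_{\mathcal D}(f))_+$.

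**An example: the hold-out bound.** Let $\delta\le1/4$ and $\Lambda=\ln(1/\delta)\le M$. Train the optimal learner on $m-k$ examples, and add $\sqrt{\Lambda/2k}$ to its error on the other $k$. This is $\delta$-valid by Hoeffding's inequality, and
$$\mathrm{gap}_m\le\mathcal L^*_{m-k}-\mathcal L_m^*+C\sqrt{\Lambda/k}.\tag{4}$$
The differences $\mathcal L^*_{m-k}-\mathcal L_m^*$ sum to at most $k/2$ over $M<m\le2M$. With $k=\lceil(M^2\Lambda)^{1/3}\rceil$, the average gap is therefore at most $C(\Lambda/M)^{1/3}$ in every environment.

### 3.1 Environments Built from Shared Secrets

Both environments come from one construction. Fix a set $[A]$ of *addresses*. A *table* assigns to every nonempty $U\subseteq[A]$ a sign $s_U\in\{-1,0,1\}$ and a tag $\tau_U$ in a fixed finite abelian group.

To generate a task from a table, we draw *shares*, independently for each $U$:

- uniform group elements $(b_{u,U})_{u\in U}$ whose sum is $\tau_U$;
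- if $s_U\neq0$, uniform signs $(a_{u,U})_{u\in U}$ whose product is $s_U$.

An example of this task has a uniform address $u$, an independent uniform label $y$, and the input
$$x=\big(u,\ (\rho_U)_{U\ni u},\ (b_{u,U})_{U\ni u}\big).$$
Here $\rho_U=y\,a_{u,U}$ if $s_U\ne0$. If $s_U=0$, then $\rho_U$ is a fair sign drawn afresh for each example. The space $\mathcal X$ consists of all tuples of this format.

Consider examples whose addresses are distinct and form the set $U$. Together they reveal $\tau_U$ and the *outcome* $\sigma_U$, defined as the product of their values $y\rho_U$. The outcome equals $s_U$ if $s_U\ne0$, and is a fair sign otherwise. If one of these examples is an unlabeled test input, the learner sees $y\sigma_U$ instead, where $y$ is the test label. We call this the *vote* of $U$.

Suppose the training addresses are distinct and form the set $I$. The *view* of a test address $u\notin I$ is the family $(\sigma^u,\tau^u)$ of outcomes and tags of the sets $U$ with $u\in U\subseteq I\cup\{u\}$. The next lemma says that only the view matters.

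**Lemma 3.1.** Condition on a table and on distinct training addresses, and let $f$ be computed from $S$.

(a) The sample is a function of its addresses, of $(\sigma_U,\tau_U)_{U\subseteq I}$, and of independent noise whose law does not depend on the table.

(b) There is a function $F(u,\sigma,\tau)\in[-1,1]$, determined by $(S,f)$ and odd in $\sigma$, with the following property. Given the table and $(S,f)$, the advantage $\alpha_{\mathcal D}(f)$ has variance at most $2/A$, and its mean is within $m/A$ of
$$\frac1A\sum_{u\notin I}\mathbb E\,F(u,\sigma^u,\tau^u).$$

The proof is in Appendix C. We always choose $A$ last. We write $\varepsilon_A$ for quantities that tend to zero as $A\to\infty$, uniformly over learners, with all other parameters fixed. For instance, two sampled addresses coincide with probability $\varepsilon_A$.

### 3.2 Learned Compression Is Not Complete

**The cell environment.** Let $d$ be an integer, and put $J=d^2$ and $M=d^3$. Split the addresses into $J$ cells of equal size. Each cell has an independent threshold $T_c$ with $\Pr(T_c>n)=(1-1/d)^n$. Set $s_U=1$ if $U$ lies in a cell $c$ and $|U|\ge T_c$, and set $s_U=0$ otherwise. The tags are trivial.

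The *parity rule* is the local learner that follows the vote of the set formed by the test address and all training addresses of its cell. It tosses a coin if two of these addresses coincide.

**Theorem 3.2 (Separation).** There is a universal constant $C$ such that the following holds for every $\delta\le1/4$, every $d\ge C\ln(2/\delta)$ and every sufficiently large $A$. In the cell environment, for all $m\in[M,2M]$:

1. $\mathcal L_m^*$ is within $1/M$ of $\frac12(1-1/d)(1-1/M)^m$;
2. every compression certificate has $\displaystyle \mathrm{gap}_m\ge\frac{M^{-1/3}}{C\sqrt{\ln M}}$;
3. the extrapolation certificate of the parity rule is $\delta$-valid and has $\mathrm{gap}_m\le C\ln(2/\delta)\,M^{-1/2}$.

By part 1 and (4), hold-out has gap $O(M^{-1/3})$ at each of these sample sizes, for fixed $\delta$. Learning the reconstruction function thus gains at most a factor $O(\sqrt{\ln M})$, although a polynomial gain is available.

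The difficulty comes from the cells in which the sample shows no structure. Such a cell is exactly one example short of its threshold with probability about $1/d$. A near-optimal predictor must therefore follow the parity rule on most of them. Testing that rule directly yields a single sign per cell, and hence noise of order $J^{-1/2}=1/d$. Extrapolation averages many signs in each cell. The proof is in Appendix D.

### 3.3 In the Worst Case, No Certificate Beats Hold-Out

The next theorem applies to all valid certificates, including the one above.

**Theorem 3.3 (Universal lower bound).** There is a universal constant $C$ such that, for every $\delta\le1/4$ and every $M\ge C\ln(1/\delta)$, some environment on a finite input space has the following property. For all $m\in[M,2M]$, every $\delta$-valid certified learner satisfies
$$\mathrm{gap}_m\ge\frac1C\Big(\frac{\ln(1/\delta)}M\Big)^{1/3}.$$

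Together with the hold-out example, this determines the worst-case rate.

**Corollary 3.4.** For $\delta\le1/4$ and $M\ge C\ln(1/\delta)$,
$$\sup_{\mathcal X,\mathbf D}\ \frac1M\sum_{m=M+1}^{2M}\ \inf_{\delta\text{-valid}}\mathrm{gap}_m=\Theta\bigg(\Big(\frac{\ln(1/\delta)}M\Big)^{1/3}\bigg).$$

**The decoy environment.** Put
$$d=\big\lceil10\,(M/\ln(1/\delta))^{1/3}\big\rceil,\qquad J=\lfloor M/d\rfloor,\qquad \bar p=2d/M,\qquad p_i=i\bar p/J\quad(1\le i\le J).$$

- There are $J$ hidden *groups*. Each address joins group $i$ with probability $p_i$, independently over addresses and groups.
- A $d$-set of addresses is *genuine* if it lies in some group. We set $s_U=1$ for genuine sets and $s_U=0$ for all other sets.
- Each $d$-set $U$ has an independent level $\ell_U$, uniform on $[0,1]$. It is *flagged at time $n$* if it is genuine or if $\ell_U\le q_n$, where $q_n=\frac12\binom n{d-1}^{-1}$. A flagged set that is not genuine is a *decoy*.
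- For $M\le n\le2M$, the tag of each $(n+1)$-set is the indicator vector of its $d$-subsets flagged at time $n$. The other tags are zero.

At any time, a fraction of order $1/d$ of the test points complete an isolated genuine set. They are hidden among the constant fraction that complete a decoy. Following flagged sets therefore gives an advantage of order $1/d$.

Now alter the environment so that decoys vote slightly against the label. A bias of order $1/d$ cancels this advantage. The sample contains only $O(M/d)$ decoys on average, which is too few to rule out that bias at level $\delta$. A valid certificate must allow for the altered tasks, so it cannot claim the advantage. Appendix E makes this precise.

## 4 Conclusion

For binary classification, meta-learned compression bounds can be polynomially looser than other valid certificates. In the worst environment, no certificate improves on the hold-out rate. Improving on that rate therefore requires some structure in the environment, and exploiting this structure may require an argument other than compression.

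Both environments are artificial, have very large input spaces and depend on the range of sample sizes. The second also depends on $\delta$. The results delimit what can be guaranteed in general, and do not predict performance on standard benchmarks. It remains open which environments admit a gap of order $m^{-1/2}$, and whether extrapolation certificates extend beyond local learners.

## References

- Blum, A., Kalai, A., and Langford, J. Beating the hold-out: Bounds for K-fold and progressive cross-validation. COLT, 1999.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.
- Cai, Y., et al. Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.
- Catoni, O. *PAC-Bayesian Supervised Classification*. IMS, 2007.
- David, O., Moran, S., and Yehudayoff, A. On statistical learning via the lens of compression. arXiv:1610.03592, 2016.
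- Foong, A., Bruinsma, W., Burt, D., and Turner, R. How tight can PAC-Bayes be in the small data regime? NeurIPS, 2021.
- Germain, P., Lacasse, A., Laviolette, F., Marchand, M., and Roy, J.-F. Risk bounds for the majority vote. JMLR, 2015.
- Ito, M., Saito, A., and Nishizeki, T. Secret sharing scheme realizing general access structure. Globecom, 1987.
- Joag-Dev, K. and Proschan, F. Negative association of random variables with applications. Annals of Statistics, 1983.
- Langford, J. Tutorial on practical prediction theory for classification. JMLR, 2005.
- Last, G. and Penrose, M. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- Laviolette, F. and Marchand, M. PAC-Bayes risk bounds for sample-compressed Gibbs classifiers. ICML, 2005.
- Leblanc, B., Bazinet, M., D'Amours, N., Drouin, A., and Germain, P. Generalization bounds via meta-learned model representations: PAC-Bayes and sample compression hypernetworks. ICML, 2025. arXiv:2410.13577.
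- Littlestone, N. and Warmuth, M. Relating data compression and learnability. Manuscript, 1986.
- Livni, R. and Moran, S. A limitation of the PAC-Bayes framework. NeurIPS, 2020.
- Luo, Y. and Barber, R. F. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388, 2024.
- McAllester, D. Some PAC-Bayesian theorems. COLT, 1998.
- Nachum, I., Urbanke, R., and Weinberger, T. The structure of cross-validation error: Stability, covariance, and minimax limits. arXiv:2511.03554, 2025.
- Schucany, W., Gray, H., and Owen, D. On bias reduction in estimation. JASA, 1971.

## A Verification of (2), and Standard Tools

For a convex comparator, the change of measure inequality and Jensen's inequality give
$$\ln\mathcal I\ge\mathbb E\big[k\Delta(\mathrm{Bin}(k,q)/k,p)\big]-k\,\mathrm{kl}(q,p)\ge k\Delta(q,p)-k\,\mathrm{kl}(q,p).$$
Hence $\Phi_k\le k\,\mathrm{kl}$, which implies (2).

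For the binomial tail, $kq$ is an integer. The map $p\mapsto\Pr(\mathrm{Bin}(k,p)\le kq)$ is either constant or the survival function of a log-concave Beta density, so it is log-concave. It is at least $1/2$ at $p=q$, because an integer mean of a binomial is a median. Finally, it is at least $\Pr(\mathrm{Bin}(k,p)=kq)\ge e^{-k\,\mathrm{kl}(q,p)}/(k+1)$.

Below we use the Efron–Stein and bounded differences inequalities (Boucheron et al., 2013), the negative association of multinomial counts (Joag-Dev and Proschan, 1983), and the Mecke formula (Last and Penrose, 2017, Chapter 4). The latter states that a Poisson process $Z$ with finite intensity measure $\gamma$ satisfies
$$\mathbb E\sum_iH(Z-z_i,z_i)=\mathbb E\int H(Z,z)\,\gamma(dz),$$
and that the analogous identity holds for ordered pairs of distinct points.

## B Proof of Theorem 2.2

Suppose first that $n$ is an unconditioned Poisson variable of mean $m$. Since $\Pr(n\le m)\ge1/2$, it suffices to bound the failure probability by $\delta/2$ in this model. The $Z_c$ are then independent Poisson processes with mean sizes $\mu_c=m\,\mathcal D(\text{cell }c)$.

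If some $\mu_c$ lies outside $[r/4,4r]$, that cell has a count in $[r/2,2r]$ with probability at most $e^{-r/C}\le\delta/2$. Outside this event $B=1$, which is a correct bound. We may thus assume that every $\mu_c$ lies in $[r/4,4r]$.

Fix a cell and drop its index. Let
$$a(Z)=\frac mr\int_{\text{cell}}\langle Z,z\rangle\,\mathcal D(dz).$$
Then $|a|\le4$, and the advantage of the output is $\frac1J\sum_ca(Z_c)$.

**Bias.** Let $\beta_l$ be the expected leave-one-out score of $l$ independent examples of the cell, with $\beta_l=0$ for $l\le0$. Let $\pi_l=\Pr(N=l)$, and let $\nabla$ be the backward difference. The Mecke formula gives $\mathbb Ea=\mathbb E[N\beta_N]/r$. Also $\mathbb E[\psi_l\mid N]=\beta_{N-l}$. Therefore
$$\mathbb E[a-\varphi]=\frac1r\sum_ll\,\pi_l\nabla^3\beta_l=\frac\mu r\sum_l\pi_{l-1}\nabla^3\beta_l .$$
The norm of the third Charlier polynomial gives $\sum_l(\nabla^3\pi_l)^2/\pi_l=6/\mu^3$. Summation by parts, $|\beta_l|\le1$ and the Cauchy–Schwarz inequality then yield
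$$|\mathbb E[a-\varphi]|\le\frac\mu r\sqrt{6/\mu^3}\le5r^{-3/2}.$$

**Exponential moment.** The Mecke formula, for single points and for pairs, gives $\mathbb Ev=\mathbb E(\varphi-a)^2=:s^2$. Since $|v|\le C(N/r)^2$, we also have $\mathbb Ev^2\le C$. Put $\lambda=r^{-1/2}$ and $\xi=\varphi-2\lambda v-a$. Then
$$|\mathbb E\xi+2\lambda s^2|\le5r^{-3/2},\qquad\mathbb E\xi^2\le2s^2+C\lambda^2.\tag{5}$$

On $\{N\le2r\}$ we have $|\xi|\le C$, so $|\lambda\xi|\le1$ if $C_0$ is large. The polynomial $1+x+x^2$ is positive, and it dominates $e^x$ on $[-1,1]$. Hence
$$\mathbb E\big[e^{\lambda\xi}\mathbf 1_{N\le2r}\big]\le1+\lambda\mathbb E\xi+\lambda^2\mathbb E\xi^2\le1+C/r^2,$$
because the terms in $s^2$ cancel.

Multiply over the $J\le r^2$ cells and apply Markov's inequality. With probability at least $1-\delta/2$, either some count exceeds $2r$ or
$$\sum_c\xi_c\le\sqrt r\,\big(C_0+\ln(2/\delta)\big).$$
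In both cases $\mathcal L_{\mathcal D}(f)\le B$. ∎

## C Proof of Lemma 3.1

For each $U$, any proper subfamily of the shares is uniform and independent. The full family is uniform given its product or sum. The same holds for the values $y\rho_U$ of examples with distinct addresses, independently of the labels. This proves (a).

For the same reason, given $S$, a test input with address $u\notin I$ is equivalent to $(u,y\sigma^u,\tau^u)$ together with independent uniform noise. Let $\bar f$ be the average of $f$ over this noise. Since $y$ is uniform and independent of the view, the claim about the mean holds with
$$F(u,\sigma,\tau)=\tfrac12\big(\bar f(u,\sigma,\tau)-\bar f(u,-\sigma,\tau)\big).$$

For the variance, write $\alpha_{\mathcal D}(f)=\frac1A\sum_u\phi_u$, where $\phi_u\in[-1,1]$ is the advantage at address $u$. It is a function of the shares of $u$. For $u\in I$ these shares are determined by the table and $S$.

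For distinct $u,u'\notin I$, let $\mathcal B_{uu'}$ be the shares of $u$ indexed by the sets $U$ with $U\setminus I=\{u,u'\}$. The shares of $u$ and those of $u'$ depend on each other only through $\mathcal B_{uu'}$ and $\mathcal B_{u'u}$. So
$$\mathrm{Cov}(\phi_u,\phi_{u'})\le\tfrac12\mathrm{Var}\,\mathbb E[\phi_u\mid\mathcal B_{uu'}]+\tfrac12\mathrm{Var}\,\mathbb E[\phi_{u'}\mid\mathcal B_{u'u}].$$
For fixed $u$, the blocks $\mathcal B_{uu'}$ are independent. Hence $\sum_{u'}\mathrm{Var}\,\mathbb E[\phi_u\mid\mathcal B_{uu'}]\le\mathrm{Var}\,\phi_u\le1$. It follows that $\mathrm{Var}\sum_u\phi_u\le2A$. ∎

## D Proof of Theorem 3.2

For a nonempty collection $Z$ of examples with distinct addresses, let $\chi(Z)$ be the outcome of their address set. Let $\chi(Z)=0$ for other collections. The parity rule satisfies $\langle Z,z\rangle=\chi(Z+z)$.

Let $S_c$ be the examples of $S$ in cell $c$, let $N_c=|S_c|$, and let $g_S$ be the parity rule trained on $S$. We write $\mathcal D_c$, $\mathcal L_c$ and $\alpha_c$ for the task, the loss and the advantage conditioned on cell $c$.

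Say that $S$ *solves* $c$ if $T_c\le N_c+1$. On a solved cell, $g_S$ has loss $\varepsilon_A$. On an unsolved cell, all outcomes in the view are independent fair signs. Lemma 3.1, applied to $f$ restricted to that cell, then gives the following.

> **Fact.** For every $f$ computed from a sample, with probability $1-\varepsilon_A$, each cell that this sample does not solve has $|\alpha_c(f)|\le\varepsilon_A$.

### D.1 Parts 1 and 3

By the Fact, the parity rule is optimal up to $\varepsilon_A$, and
$$\mathcal L^*_m=\tfrac12\mathbb E(1-1/d)^{N_c+1}+\varepsilon_A=\tfrac12(1-1/d)(1-1/M)^m+\varepsilon_A .$$
This proves part 1.

Validity in part 3 follows from Theorem 2.2, since $d\le r\le2d$. For tightness, work in the Poisson model of Appendix B, now averaged over the environment. The variables $\xi_c$ are independent. Up to errors $\varepsilon_A$, we have $a=\mathbf 1\{T\le N+1\}$, and there are three cases.

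- If $T\le N-3$, then $\varphi=N/r$ and $a=1$. This contributes at most $\mathbb E(N/r-1)^2=1/r$ to $\mathbb E(\varphi-a)^2$.
- If $T\ge N+2$, then $a=0$. Each $\psi_l$ is zero or an average of $\binom Nl\ge N$ independent fair signs. This contributes at most $C/r$.
- The remaining case has probability at most $4/d$ given $N$, and $|\varphi-a|\le7N/r+1$. This contributes at most $C/d$.

Thus $\mathbb E(\varphi-a)^2\le C/d$. By (5),
$$\mathbb E\Big|\frac1J\sum_c\xi_c\Big|\le Cd^{-3/2}+C(dJ)^{-1/2}\le CM^{-1/2}.$$
The test on the counts fails with probability at most $2Je^{-d/C}$. So (3) gives $\mathbb E(B-\mathcal L_{\mathcal D}(f))_+\le C\ln(2/\delta)M^{-1/2}$. Conditioning on $n\le m$ at most doubles this bound.

The conditioned procedure discards at most $\sqrt m$ examples on average. The formula for $\mathcal L^*_n$ above holds for every $n\le m$, so this adds at most $\sqrt m/M+\varepsilon_A$ to the loss. ∎

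### D.2 A strengthened moment inequality

For $t\in[0,1)$, write the comparator of Catoni (2007) as
$$\Delta_t(q,p)=(1-q)\ln(1+t)+q\ln(1-t)-\ln\big(1+t(1-2p)\big).$$
Its exponential moment equals one. We show that, in the cell environment, a further term can be added to the exponent at little cost. With "solved" referring to the full sample $S$, define
$$W(f)=\sum_{c\text{ solved}}\mathcal L_c(f),\qquad e(f)=\frac1J\sum_{c\text{ unsolved}}\big(1-\mathbb E_{\mathcal D_c}[f(x)g_S(x)]\big),\qquad X(S)=\sum_{c\text{ unsolved}}\chi(S_c).$$

Let $\eta=10^{-4}$ and $\kappa=\sqrt{(\ln m)/J}$. Let $\mathcal G$ be the event that at least $J/10$ cells have $T_c>N_c+2$. Put
$$\Psi_{k,t}(f)=\begin{cases}\dfrac k{200d}-4W(f)&\text{if }k>\eta J,\\[2mm]\kappa\Big(tk\big(\tfrac1{50}-11e(f)\big)-X(S)\Big)&\text{if }k\le\eta J.\end{cases}$$

**Lemma D.1.** Fix $k$ indices, called held out. Let $h:\mathcal X\to\{-1,1\}$ be computed from the other examples $S'$, and let $\hat q_h$ be its error on the held-out ones. For large $d$ and $A$,
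$$\mathbb E\Big[\mathbf 1_{\mathcal G}\exp\big(k\Delta_t(\hat q_h,\mathcal L_{\mathcal D}(h))+\Psi_{k,t}(h)\big)\Big]\le m .$$

*Proof.* The factor $e^{k\Delta_t}$ is a probability density. Under the corresponding expectation $\widetilde{\mathbb E}$, the thresholds, the task and $S'$ keep their law. Given these, the held-out examples are independent, with density $(1+tyh(x))/(1+t\alpha_{\mathcal D}(h))$ with respect to $\mathcal D$. Each falls in cell $c$ with probability
$$p_c=p\,\big(1+t\alpha_c(h)\big),\qquad\text{where}\quad p=\frac1{J(1+t\alpha_{\mathcal D}(h))}\ge\frac1{2J}.$$
Since $|\Psi_{k,t}|\le Cm$, we may assume that the conclusion of the Fact holds for $h$ and $S'$, at an additive cost $\varepsilon_A$.

**Case $k>\eta J$.** Call a cell *lost* if $S$ solves it and $S'$ does not. A lost cell has $\mathcal L_c(h)\ge1/4$, so $4W(h)$ is at least the number of lost cells.

Let $N'_c$ be the counts of $S'$. Cells not solved by $S'$ have $p_c\ge1/(4J)$. We apply negative association to the held-out counts, and then average over the thresholds, which are independent of the $N_c'$. With an independent $Y\sim\mathrm{Bin}(k,1/(4J))$, this gives
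$$\widetilde{\mathbb E}\,e^{-4W(h)}\le\mathbb E\prod_c\Big(1-(1-e^{-1})\Pr\big(N_c'+1<T_c\le N_c'+1+Y\mid N_c'\big)\Big)+\varepsilon_A.$$
The inner probability equals
$$(1-1/d)^{N_c'+1}\Big(1-\big(1-\tfrac1{4M}\big)^k\Big)\ge(1-1/d)^{N_c'+1}\frac k{8M}.$$
By Jensen's inequality, $\sum_c(1-1/d)^{N_c'+1}\ge J(1-1/d)^{2d+1}\ge J/10$. The product is therefore at most $e^{-k/(200d)}$, which proves this case.

**Case $k\le\eta J$.** Let $\bar X$ be the tilted mean of $X(S)$ given the thresholds, the task and $S'$. Only cells not solved by $S'$ contribute to it. On $\mathcal G$ there are at least $J/10$ of them, so $pJ\in[1/2,11]$, and each of them has $kp_c\le12\eta$. Write $\Gamma_c=\mathbb E_{\mathcal D_c}[h(x)g_{S'}(x)]$. We split the contribution of each such cell according to the number of held-out examples that it receives.

- *None.* Summed over cells, this contributes $(1-p)^kX(S')+\varepsilon_A\ge-|X(S')|-1$.
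- *Exactly one.* The new outcome has mean zero under $\mathcal D_c$, so its tilted mean is $t\Gamma_c/(1+t\alpha_c(h))$. The cell contributes $tkp\,(1-p_c)^{k-1}\Gamma_c\,\mathbf 1\{T_c>N_c'+2\}$.
- *Two or more.* This has probability at most $(kp_c)^2/2$. Condition on all but one of these examples. As in the previous case, the cell's term has tilted mean at most $2t$ in absolute value. The cell contributes at least $-13\eta\,tkp$.

Replacing $(1-p_c)^{k-1}$ by $1$ costs at most $12\eta\,tkp$ per cell. At most $k$ cells differ between $S'$ and $S$, so on $\mathcal G$,
$$\sum_c\Gamma_c\,\mathbf 1\{T_c>N_c'+2\}\ge J\big(\tfrac1{10}-e(h)-2\eta\big).$$
Combining these estimates, we obtain on $\mathcal G$
$$\bar X+|X(S')|+1\ge tk\,pJ\big(\tfrac1{10}-e(h)-27\eta\big)\ge tk\big(\tfrac1{50}-11e(h)\big).$$

Changing one held-out example changes $X(S)$ by at most $4$. So the conditional mean of $e^{\kappa(\bar X-X(S))}$ is at most $e^{2\kappa^2k}$. Given the task and the addresses, $X(S')$ is a sum of at most $J$ independent fair signs. So $\mathbb Ee^{\kappa|X(S')|}\le2e^{\kappa^2J/2}$. Altogether,
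$$\widetilde{\mathbb E}\big[\mathbf 1_{\mathcal G}e^{\Psi_{k,t}(h)}\big]\le2e^{\kappa}m^{1/2+2\eta}+\varepsilon_A\le m.\qquad∎$$

### D.3 Part 2

Put $D=\sqrt{J\ln m}=d\sqrt{\ln m}$. Suppose that a compression certificate has gap at most $\gamma=\gamma_0/D$, where $\gamma_0\le1$ is a small universal constant. Write $f=f_Q$, $\mathcal L=\mathcal L_{\mathcal D}(f)$ and $\mathrm{KL}=\mathrm{KL}(Q\|P)$. Asymptotic notation refers to $d\to\infty$, and the constants $C$ do not depend on $\gamma_0$.

**Step 1: consequences of a small gap.** By the Fact, the gap equals $\mathbb E(B-\mathcal L)_++\mathbb EW(f)/J+\varepsilon_A$. Hence, with probability at least $0.99$,
$$(B-\mathcal L)_++W(f)/J\le200\gamma.\tag{6}$$

Fix a cell $c$, and condition on distinct addresses for $S$ and for a fresh input $x$ of that cell. The law of $(S,x)$ is the same for every value $T_c\ge N_c+1$. Indeed, the only outcome affected is the one used by the parity rule, and its vote is uniform when the test label is hidden.

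If $T_c=N_c+1$, then $g_S(x)=y$, so $1-\mathbb E_{\mathcal D_c}[fg_S]=2\mathcal L_c(f)+\varepsilon_A$. Moreover, $\Pr(T_c>n+1)=(d-1)\Pr(T_c=n+1)$ for all $n$. It follows that
$$\mathbb E\,e(f)\le2d\,\mathbb EW(f)/J+\varepsilon_A=o(1).$$

The fraction of unsolved cells is $e^{-m/M}+o(1)$ in probability, and so is the fraction with $T_c>N_c+2$. Also $\mathbb EX(S)^2\le J$. Thus, with probability at least $0.98-o(1)$, inequality (6) holds together with
$$\mathcal G,\qquad e(f)\le\tfrac1{1100},\qquad X(S)\le10\sqrt J,\qquad 0.06\le\mathcal L\le0.19,\qquad B\le0.2.\tag{7}$$

**Step 2: change of measure.** Fix $k$. For each $(\mathbf j,\omega)$ with $m-|\mathbf j|\ge k$, draw $k$ held-out indices uniformly outside $\mathbf j$, under both $P$ and $Q$. This changes neither $\mathrm{KL}$ nor the average held-out error $\hat q$.

Average Lemma D.1 over the prior. Then sum over $k\in[m]$ and $t\in\{0,\frac1m,\dots,\frac{m-1}m\}$. The total has expectation at most $m^3$. The function $\Delta_t$ is convex and $\Psi_{k,t}$ is affine. Markov's inequality and the change of measure inequality therefore show that, with probability at least $0.99$, either $\mathcal G$ fails or
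$$k\Delta_t(\hat q,\mathcal L)+\Psi_{k,t}(f)\le\mathrm{KL}+4\ln m\tag{8}$$
holds for the learner's $Q$ and $k$, and for all $t$ in the grid.

Finally, (1) with $\delta'=1/2$ gives, with probability at least $1/2$,
$$\Phi_k(\hat q,\mathcal L)\le\mathrm{KL}+\ln2.\tag{9}$$
So (6)–(9) hold simultaneously with positive probability. Fix such a realization.

**Step 3: the extra term is small.** By (2), $\delta\le1/4$ and (7), we have $\hat q<B<1$. Continuity gives $\Phi_k(\hat q,B)=\mathrm{KL}+\ln(1/\delta)$. With (9), this implies $\mathcal L<B$. With (2), it implies $k\,\mathrm{kl}(\hat q,B)\ge\mathrm{KL}-\ln(m+1)$.

We have $\Delta_{t^*}(\hat q,B)=\mathrm{kl}(\hat q,B)$ for
$$t^*=\frac{B-\hat q}{B+\hat q-2B\hat q}\ge B-\hat q,$$
as a limit if $\hat q=0$. Let $t$ be the largest grid point not exceeding $t^*$. Since $\partial_t\Delta_t\le1$, we get $k\Delta_t(\hat q,B)\ge\mathrm{KL}-\ln(m+1)-1$. Since $\partial_p\Delta_t\le2t$ for $p\le1/2$, inequalities (6) and (8) give
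$$\Psi_{k,t}(f)\le400\,tk\gamma+6\ln m.\tag{10}$$

Suppose that $k>\eta J$. Then $W(f)\le200\gamma k/\eta=o(k/d)$, and $k/d>\eta d$ is much larger than $\ln m$. This contradicts (10).

Hence $k\le\eta J$. By (7), inequality (10) now gives
$$\kappa tk/100\le400\,tk\gamma+6\ln m+10\sqrt{\ln m}.$$
As $\gamma=o(\kappa)$, we obtain $tk\le CD$. Therefore $k(B-\hat q)\le tk+1\le CD$.

**Step 4: the slack is large.** Let $x=\min\{1/2,D/k\}$. Then $B+x\in[0.06,0.7]$. Use (2), $\Phi_k(\hat q,B)\ge0$ and $\mathrm{kl}(q,p)\le(p-q)^2/(p(1-p))$ to get
$$\frac{\Phi_k(\hat q,B+x)-\Phi_k(\hat q,B)}x\le\frac{Ck(B-\hat q+x)^2+\ln(m+1)}x\le CD.$$
The last inequality uses $k\le J$ when $x=D/k$, and $k\le2D$ when $x=1/2$. By convexity, (9) and (6),
$$\ln2\le\Phi_k(\hat q,B)-\Phi_k(\hat q,\mathcal L)\le CD\,(B-\mathcal L)\le200\,C\gamma_0 .$$
This is false for small $\gamma_0$. ∎

## E Proof of Theorem 3.3

Asymptotic notation refers to $M/\ln(1/\delta)\to\infty$. In this limit $d\to\infty$ and $d=O(M^{1/3})$. Fix $m\in[M,2M]$, and write $q=q_m\le M^{-2}$. "Flagged" means flagged at time $m$. We work on the event that the training addresses are distinct, at a cost $\varepsilon_A$.

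**Step 1: side information.** Let $N_i\sim\mathrm{Bin}(m,p_i)$ be the number of training addresses in group $i$. These counts are independent. Call group $i$ *resolved* if $N_i\ge d$.

Let $G$ consist of the training addresses, the training members of each resolved group, and the levels $\ell_U$ for $U\subseteq I$. Then $G$ determines all tags and genuine sets within $I$. By Lemma 3.1(a), given $(S,G)$, the sets of training members of the unresolved groups remain independent. Each is conditioned only on $N_i<d$, and is uniform given its size. Define
$$w=\prod_{i\text{ resolved}}(1-p_i),\qquad\nu_i=p_i\Pr(N_i=d-1\mid N_i<d),\qquad\nu=\sum_{i\text{ unresolved}}\nu_i .$$

Call a fresh address *open* if it lies in no resolved group. This has probability $w$. Independently, each unresolved group $i$ supplies a genuine set containing the fresh address with probability $\nu_i$. The other elements of that set form a uniform $(d-1)$-subset of $I$.

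Since $\sum_ip_i\le2$, we have $w\ge e^{-4}$ and $\mathrm{Var}\,w\le\sum_ip_i^2=o(1)$. Put $\bar w=\mathbb Ew$.

Next, $\bar\nu:=\mathbb E\nu=\sum_i\theta(p_i)$, where $\theta(p)=p\Pr(\mathrm{Bin}(m,p)=d-1)$. The function $\theta$ is $\frac d{(m+1)(m+2)}$ times a unimodal Beta density with mean $\frac{d+1}{m+3}$. By Markov's inequality, at least a third of its mass lies below $\bar p$. By unimodality, $\bar\nu$ differs from $(J/\bar p)\int_0^{\bar p}\theta$ by at most $2\bar p=o(1/d)$. Therefore
$$\frac1{30d}\le\bar\nu\le\frac1d,\qquad\mathrm{Var}\,\nu\le\bar p\,\bar\nu .$$

Set $\zeta=\bar\nu M^{-1/12}$, so that $\zeta=o(\bar\nu)$ and $\bar p\bar\nu=o(\zeta^2)$. Call $G$ *typical* if $|\nu-\bar\nu|\le\zeta$. This has probability $1-o(1)$. Uniformly over events $E$,
$$\mathbb E[w\nu\mathbf 1_E]=\bar w\bar\nu\Pr(E)+o(\bar\nu).\tag{11}$$

**Step 2: a good learner.** Given a test address $u$, read the flagged sets from the tag of $I\cup\{u\}$. If some $(d+1)$-set containing $u$ has all its $d$-subsets flagged, follow the vote of one of those subsets that contains $u$. Otherwise, follow a uniformly chosen flagged set containing $u$. If there is none, toss a coin.

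Consider a $(d+1)$-set that lies in no single group. No two of its $d$-subsets lie in a common group. So the probability that some such set contains $u$ and is fully flagged is at most
$$\binom md\Big(q+\sum_ip_i^d\Big)^2\le6M^2(8ed/M)^d=o(1/d).$$

Outside this event, the learner is correct whenever $u$ is not open, and it uses the second rule whenever $u$ is open. An open address completes a genuine set with probability at least $\nu-\nu^2/2$. The number $K$ of decoys that it completes has conditional mean at most $1/2$. The learner then selects a genuine set with probability at least $\mathbb E\frac1{1+K}\ge1-\frac12\mathbb EK\ge\frac34$. Decoys give no advantage. Thus
$$\mathcal L^*_m\le\tfrac12\bar w-\tfrac38\bar w\bar\nu+o(\bar\nu).\tag{12}$$

Conversely, if an open address completes no genuine set, all outcomes in its view are fair signs. By Lemma 3.1, every certified learner satisfies
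$$\mathbb E[\mathcal L_{\mathcal D}(f)\mid S,G,f,B]\ge\tfrac12w-\tfrac12w\nu-\varepsilon_A.\tag{13}$$

**Step 3: an alternative environment.** Put $\kappa=2\bar\nu$. Modify the table by setting $s_U=-1$ with probability $\kappa$, independently for each decoy at time $m$. Write $\Pr'$ for the resulting law. The law of $G$ and the description in Step 1 are unchanged.

Given $G$, the two laws of $S$ differ only through the outcomes of the decoys in $I$. Each of these is fair under $\Pr$ and has mean $-\kappa$ under $\Pr'$. Each therefore multiplies the second moment of the likelihood ratio by $(1-\kappa^2)^{-1}$. Their number is dominated by a binomial variable of mean $\binom mdq\le M/d$. So the likelihood ratio $\varrho$ of $(S,G)$ satisfies
$$\mathbb E'\varrho^2\le\exp\Big(\frac Md\cdot\frac{\kappa^2}{1-\kappa^2}\Big)\le\exp(8M/d^3)\le\delta^{-1/100}.\tag{14}$$

**Step 4: the advantage cancels under the alternative.** Condition on $(S,G,f,B)$ with $G$ typical, and consider an open address $u$. Among the flagged sets containing $u$, let $K_+$ and $K_-$ count those with outcome $+1$ and $-1$.

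Given these counts, the flagged sets are uniformly placed. All other outcomes are fair signs, and the tags depend only on $G$, on the flagged sets and on independent levels. Negating the outcomes of the view therefore amounts to exchanging $K_+$ and $K_-$.

The standard coupling of Bernoulli and Poisson variables shows that $(K_+,K_-)$ is close to a pair of independent Poisson variables with means
$$\frac{1-\kappa}4+\nu\qquad\text{and}\qquad\frac{1+\kappa}4 .$$
The error in total variation is at most $\sum_{i\text{ unresolved}}\nu_i^2+O(q)=o(\zeta)$. This includes the chance that one set is flagged for two reasons. The two means differ by $|\nu-\bar\nu|\le\zeta$.

So the law of the view is within $\zeta+o(\zeta)$ of the law obtained by negating its outcomes. Since $F$ is odd, Lemma 3.1 shows that the conditional mean of $\alpha_{\mathcal D}(f)$ is at most $1-w+2\zeta$.

We also need its conditional variance. Suppose that we further condition on all group memberships of the training addresses. Then the views of distinct fresh addresses depend on independent parts of the table. With Lemma 3.1, the remaining variance is $\varepsilon_A$.

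Now resample the training members of one unresolved group $i$. This changes the law of a view only if $N_i=d-1$ before or after the resampling, and then by at most $p_i$ in total variation. The Efron–Stein inequality bounds the total conditional variance by
$$4\sum_{i\text{ unresolved}}p_i\nu_i+\varepsilon_A\le4\bar p\nu+\varepsilon_A=o(\zeta^2).$$
By Chebyshev's inequality, for typical $G$,
$$\Pr{}'\big(\mathcal L_{\mathcal D}(f)\ge\tfrac12w-2\zeta\ \big|\ S,G,f,B\big)\ge0.99.\tag{15}$$

**Step 5: conclusion.** Let $E$ be the event that $G$ is typical and $B<\frac12w-2\zeta$. The learner is $\delta$-valid on the tasks of the alternative environment, so (15) gives $\Pr'(E)\le\delta/0.99$. By the Cauchy–Schwarz inequality, (14) and $\delta\le1/4$,
$$\Pr(E)\le\sqrt{\delta^{0.99}/0.99}\le0.51 .$$

Return to the decoy environment. On $E$, and when $G$ is not typical, bound $\max\{B,\mathcal L_{\mathcal D}(f)\}$ from below using (13). Elsewhere, use $B\ge\frac12w-2\zeta$. By (11),
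$$\mathbb E\max\{B,\mathcal L_{\mathcal D}(f)\}\ge\tfrac12\bar w-0.255\,\bar w\bar\nu-o(\bar\nu).$$
Subtracting (12) gives
$$\mathrm{gap}_m\ge\big(0.12-o(1)\big)\,\bar w\bar\nu\ge\frac1{Cd}.$$
The estimates are uniform over $m\in[M,2M]$, and the decoy environment does not depend on $m$. The theorem follows from the definition of $d$. ∎
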